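# On the Accumulation Sets of AdaGrad for Differentiable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothness the AdaGrad family (AdaNorm, AdaDiag, AdaFull) needs for its iterates to converge on convex objectives. Bounded AdaGrad sequences are known to converge when the gradient is locally Lipschitz. We show that no weaker modulus of continuity suffices, already in the plane. In fact, the accumulation sets of bounded AdaGrad sequences on differentiable convex functions with a minimizer are exactly the nonempty compact connected subsets of hyperplanes. Each such set is realized by a single function, with any prescribed non-Lipschitz modulus, for all three variants, all hyperparameters in a given compact range and almost every initialization in a given ball. Finally, we show that the Kurdyka–Łojasiewicz inequality does not restore convergence: AdaNorm spirals forever on a convex semi-algebraic function of four variables whose gradient is locally Hölder with exponent arbitrarily close to one.

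## 1 Introduction

**Setting.** We study the AdaGrad algorithms (Duchi et al., 2011), run with exact gradients on
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad f(x),$$
for a differentiable convex function $f$ that attains its infimum. Such a function has a continuous gradient, which need not be locally Lipschitz. Our object is the set $\operatorname{acc}\{x_k\}$ of accumulation points of a bounded sequence of iterates.

**Why go below Lipschitz smoothness?** Besançon and Le (2026) proved that, for convex $f$ with a locally Lipschitz gradient, an AdaGrad sequence converges if and only if it is bounded, and if and only if its gradients are square summable. They also showed that convexity cannot simply be dropped, since the iterates spiral on a smooth nonconvex "Mexican hat". We ask about the other hypothesis. *Is there a convex Mexican hat? If so, how smooth can it be, and which sets can its iterates trace?*

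The question matters because AdaGrad's guarantees in value hold for smooth and nonsmooth objectives alike, without the method being told the regularity. One might expect iterate convergence to be equally robust, at least for Hölder gradients. We show that it is lost under any weakening of the Lipschitz modulus.

**Contributions.**

| Objective | AdaNorm | AdaDiag and AdaFull |
|---|---|---|
| convex, locally Lipschitz gradient | converge (Besançon and Le) | same |
| nonconvex, Lipschitz gradient | may spiral (Besançon and Le) | same |
| convex, differentiable | **accumulate on a continuum in a hyperplane (Theorem 4)** | **same** |
| convex, any non-Lipschitz modulus | **every such continuum occurs (Theorem 5)** | **same** |
| convex, semi-algebraic, locally Hölder gradient | **may spiral (Theorem 8)** | open |

*Table 1: Behavior of bounded AdaGrad sequences. New results are in bold.*

1. For every differentiable convex objective, bounded sequences converge in value, and their accumulation set is a continuum (a nonempty compact connected set) contained in a hyperplane (Theorem 4).
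2. Every such continuum occurs, for almost every initialization in a given ball, with a gradient as close to Lipschitz as desired (Theorem 5). Lipschitz continuity is therefore the exact threshold (Corollary 6).
3. AdaNorm can spiral on a convex semi-algebraic function, for all small step sizes (Theorem 8).

**Related work.** Traoré and Pauwels (2021) proved iterate convergence of AdaNorm and AdaDiag for convex functions with a Lipschitz gradient, and mentioned nonsmooth objectives as a possible extension. Their divergent example is defined only on a bounded open interval and has unbounded gradients. Besançon and Le (2026) added AdaFull and local smoothness. Their revised version also contains a convex example on which AdaDiag is unbounded. For adaptivity in value, see Levy et al. (2018) and Orabona (2023), and for its limits on composite problems, see Bojovic et al. (2026). Preobrazhenskaia et al. (2026) give finite-horizon last-iterate bounds for AdaNorm. Theorem 4 uses the suffix averages of Shamir and Zhang (2013).

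Bolte and Pauwels (2022) built smooth convex counterexamples for other algorithms. Ríos-Zertuche (2020) built a subgradient sequence accumulating on a circle, for a nonsmooth nonconvex function satisfying a Kurdyka–Łojasiewicz (KL) inequality.

Our examples rely on a known effect: oscillations across a valley of minimizers push the iterates along it, toward flatter points. Ma et al. (2022) describe it for subquadratic valleys, and Arora et al. (2022) and Damian et al. (2023) analyze it at the edge of stability. We show that AdaGrad can sustain this drift over an infinite distance, and that convexity allows the drift to be steered or to rotate.

## 2 Problem setting and tools

### 2.1 The three algorithms

**Algorithm 1 (AdaGrad).** Given $x_0$ and $\eta,\delta>0$, set $g_k=\nabla f(x_k)$, $G_{-1}=\delta^2I$ and
$$G_k=G_{k-1}+D_k,\qquad x_{k+1}=x_k-\eta\,G_k^{-1/2}g_k,$$
where $D_k=\|g_k\|^2I$ (AdaNorm), $D_k=\operatorname{diag}(g_kg_k^\top)$ (AdaDiag) or $D_k=g_kg_k^\top$ (AdaFull).

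For $k\ge-1$ we write
$$S_k=\sum_{s=0}^k\|g_s\|^2,\qquad \beta_k=\sqrt{\delta^2+S_k},\qquad W_k=G_k^{1/2},\qquad \tau_k=\operatorname{tr}W_k .$$
The letter $C$ denotes a positive constant that may change between occurrences, and $a\asymp b$ means $b/C\le a\le Cb$. The following estimates are standard.

**Lemma 2.** *For each variant, $\delta I\preceq W_{k-1}\preceq W_k\preceq\beta_kI$, $\|x_{k+1}-x_k\|\le\eta\sqrt n$, and*
$$\max\Big\{\tfrac12g_k^\top W_k^{-1}g_k,\ \|W_k-W_{k-1}\|\Big\}\le\tau_k-\tau_{k-1}\le\tfrac n2\,g_k^\top W_{k-1}^{-1}g_k. \tag{1}$$

*Proof.* The square root is operator monotone, which gives the ordering and the bound on $\|W_k-W_{k-1}\|$. If $P$ is a power of $G_k$ or $G_{k-1}$, then $g_k^\top Pg_k\le\operatorname{tr}(PD_k)\le n\,g_k^\top Pg_k$. Hence $g_k^\top G_k^{-1}g_k\le\operatorname{tr}(G_k^{-1}D_k)\le n$. The rest of (1) follows from the concavity of $G\mapsto\operatorname{tr}G^{1/2}$, whose gradient is $\frac12G^{-1/2}$. ∎

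### 2.2 Regularity of the objective and accumulation sets

**Definition 3 ($\omega$-smoothness).** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We call $f$ *$\omega$-smooth* if, for some $L$,
$$\|\nabla f(x)-\nabla f(x')\|\le L\,\omega(\|x-x'\|)\qquad\text{whenever }\|x-x'\|\le1.$$

By concavity, $\omega'(0)=\lim_{t\downarrow0}\omega(t)/t$ exists in $(0,\infty]$. If it is finite, $\omega$-smoothness means that the gradient is Lipschitz. It is infinite for $t^\alpha$ with $0<\alpha<1$, and for $t\ln(1+1/t)$.

Our first result assumes no modulus. It is proved in Appendix A.

**Theorem 4 (Necessary conditions on accumulation sets).** *Let $f$ be convex and differentiable with $\arg\min f\neq\emptyset$, and let $\{x_k\}$ be a bounded sequence generated by any of the three variants. Then $f(x_k)\to\min f$, and $\operatorname{acc}\{x_k\}$ is a continuum contained in an affine hyperplane. In particular, $\{x_k\}$ converges if $n=1$.*

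## 3 Non-convergence of AdaGrad under $\omega$-smoothness

Theorem 4 has a full converse.

**Theorem 5 (Every continuum in a hyperplane occurs).** *Let $n\ge2$, let $K$ be a continuum in an affine hyperplane $H\subset\mathbb R^n$, let $\omega$ be a modulus with $\omega'(0)=\infty$, and let $\Lambda\ge1$. There is a convex, coercive, $\omega$-smooth function $f$, of class $C^\infty$ outside $H$, with the following property. For each variant, all $\eta,\delta\in[1/\Lambda,\Lambda]$ and almost every $x_0$ with $\|x_0\|<\Lambda$, the iterates are bounded and*
$$\operatorname{acc}\{x_k\}=K,\qquad\sum_k\|g_k\|^2=\infty .$$

Thus boundedness no longer implies convergence. Taking $K$ to be a point shows that convergence no longer implies square summability.

**Corollary 6 (Exact threshold and classification).** *Fix $n\ge2$, a variant, and $\eta,\delta>0$.*

1. *The iterates converge from every initialization on every convex $\omega$-smooth function with a minimizer if and only if $\omega'(0)<\infty$.*
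2. *A set is the accumulation set of a bounded sequence of iterates, for some differentiable convex function with a minimizer, if and only if it is a continuum contained in a hyperplane.*

*Proof.* For convex functions with a Lipschitz gradient and a minimizer, all three variants converge for all $\eta,\delta,x_0$ (Traoré and Pauwels, 2021; Besançon and Le, 2026). Everything else follows from Theorems 4 and 5. ∎

*Outline of the proof of Theorem 5.* The complete proof is in Appendix B. Assume $0\in H$ and write $x=y+w\nu$, where $y\in H$ and $\nu$ is a unit normal. In the region visited by the iterates,
$$f(x)=\phi(w)+\frac\varepsilon2\,\psi(w)\,\big\|y-c(\ell(|w|))\big\|^2,\qquad \phi(w)=\tfrac12w^2\ell(|w|),\quad\psi=\frac{\phi}{1+\phi}. \tag{2}$$
Here $\ell(|w|)$ measures the curvature across $H$ and tends to infinity slowly as $w\to0$. The curve $c$ moves slowly and accumulates on $K$. At height $w$, the valley is flattest above the point $c(\ell(|w|))$.

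Since the curvature is unbounded, $w_k$ never stops oscillating, and $\beta_k\to\infty$. The oscillations that matter occur where $\ell(|w_k|)$ is comparable to $\beta_k$, so they pull $y_k$ toward $c(\beta_k)$. The accumulated pull is at least of order $\ln\beta_k$, whereas the target travels a distance $o(\ln\beta_k)$. Hence $x_k-c(\beta_k)\to0$.

**Example 7 (A convex Mexican hat).** In $\mathbb R^3$, take
$$\ell(t)=1+\tfrac1{10}\ln(1+1/t),\qquad c(s)=\big(\cos\ln\ln(e+s),\ \sin\ln\ln(e+s)\big).$$
These satisfy the conclusions of Lemma 9 below with $\omega(t)=t\ln(1+1/t)$. The resulting convex function has a log-Lipschitz gradient, and all three variants spiral onto the unit circle.

## 4 A convex semi-algebraic counterexample

In (2), the wandering is built into the objective through the curve $c$. One might hope that semi-algebraicity, which implies the KL inequality (Kurdyka, 1998), excludes such behavior. For AdaNorm it does not.

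**Theorem 8 (Spirals under convexity and the KL inequality).** *For every rational $\alpha\in(0,1)$, there are $\varepsilon_0>0$ and a convex, coercive, semi-algebraic function $f:\mathbb R^4\to\mathbb R$ with locally $\alpha$-Hölder gradient such that the following holds. If*
$$(\eta/\delta)^{1/(1-\alpha)}\le\varepsilon_0\min\{1,\eta\}, \tag{3}$$
*then for a nonempty open set of initializations the AdaNorm iterates $x_k=(y_k,w_k,z_k)\in\mathbb R^2\times\mathbb R\times\mathbb R$ satisfy:*

1. *$(w_k,z_k)\to0$, and $\|y_k\|$ stays between two positive constants;*
2. *the polar angle $\theta_k$ of $y_k$ can be chosen so that $\theta_k\to\infty$ and $\theta_{k+1}-\theta_k\to0$.*

*In particular, the iterates are bounded and do not converge.*

For fixed $\delta$, condition (3) holds for all small $\eta$. For fixed $\eta$, it holds for all large $\delta$.

The proof is in Appendix C. After rescaling, $w_k$ follows an attracting cycle of period three. The drift of $y_k$ over one period has a non-symmetric linear part, so it is not a gradient field. It pushes $y_k$ away from the origin and turns it, while a quartic term keeps it bounded.

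## 5 Conclusion

On convex objectives, a modulus of continuity of the gradient guarantees iterate convergence of AdaGrad only if it is Lipschitz. Below this threshold, bounded sequences still converge in value, but may trace any continuum in a hyperplane.

Two questions remain. Theorem 8 concerns AdaNorm only, and we do not know whether it holds for AdaDiag and AdaFull. We also do not know whether convex semi-algebraic examples exist in dimension two or three.

## Appendix A. Proof of the necessary conditions

We prove Theorem 4. Notation introduced in an appendix is local to it. Since $\nabla f$ is continuous, $\|g_k\|\le M$ for some $M$.

**The steps vanish.** Let $E_k=W_{k-1}^{-1}D_kW_{k-1}^{-1}\preceq(M/\delta)^2I$. Then
$$G_{k-1}^{-1}-G_k^{-1}=W_{k-1}^{-1}\big(I-(I+E_k)^{-1}\big)W_{k-1}^{-1}\succeq\frac{G_{k-1}^{-1}D_kG_{k-1}^{-1}}{1+M^2/\delta^2}.$$
The traces on the left are summable, and $\operatorname{tr}(G_{k-1}^{-2}D_k)\ge\|G_{k-1}^{-1}g_k\|^2$. Hence
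$$\|W_k^{-1}g_k\|^2\le\|W_{k-1}^{-1}g_k\|^2\le M\|G_{k-1}^{-1}g_k\|\to0 .$$
So $x_{k+1}-x_k\to0$ and, by (1), $\tau_k-\tau_{k-1}\to0$. By Ostrowski's classical theorem, the accumulation set of a bounded sequence with vanishing steps is a continuum.

**The values converge.** Fix a minimizer $x^\star$, and let $z$ be $x^\star$ or an iterate. With $\|u\|_W^2=u^\top Wu$,
$$2\eta\langle g_i,x_i-z\rangle=\|x_i-z\|_{W_i}^2-\|x_{i+1}-z\|_{W_i}^2+\eta^2g_i^\top W_i^{-1}g_i .$$
Summing, and using (1) and boundedness, we get
$$2\eta\sum_{i=j}^k\langle g_i,x_i-z\rangle\le\|x_j-z\|^2_{W_{j-1}}+C(\tau_k-\tau_{j-1}). \tag{4}$$
Moreover $G_k\preceq G_{j-1}+(S_k-S_{j-1})I$, so
$$\tau_k-\tau_{j-1}\le n\sqrt{S_k-S_{j-1}}\le nM\sqrt{k-j+1}. \tag{5}$$

Let $h_i=f(x_i)-\min f$. For fixed $k$, let $\bar h_m$ be the mean of $h_{k-m+1},\dots,h_k$. By convexity, (4) with $j=0$ and $z=x^\star$ gives $\bar h_{k+1}\le C/\sqrt{k+1}$. For $1\le m\le k$, (4) with $j=k-m$ and $z=x_j$ gives
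$$\bar h_m-\bar h_{m+1}=\frac1{m(m+1)}\sum_{i=j}^k(h_i-h_j)\le C\,\frac{\tau_k-\tau_{k-m-1}}{m(m+1)} .$$
Therefore
$$h_k=\bar h_1\le\frac C{\sqrt{k+1}}+C\sum_{m=1}^k\frac{\tau_k-\tau_{k-m-1}}{m(m+1)} .$$
The $m$-th term tends to $0$ as $k\to\infty$, and is at most $Cm^{-3/2}$ by (5). Dominated convergence gives $h_k\to0$.

**The hyperplane.** We now know that $\operatorname{acc}\{x_k\}\subseteq\arg\min f$. If this convex set has empty interior, it lies in a hyperplane. Otherwise, take $x^\star$ to be the center of a closed ball of minimizers of radius $\varrho>0$. Then $\langle g_i,x_i-x^\star\rangle\ge\varrho\|g_i\|$, and (4)–(5) give
$$\sum_{i\le k}\|g_i\|\le C+C\Big(\sum_{i\le k}\|g_i\|\Big)^{1/2}.$$
So $\sum_i\|g_i\|<\infty$, the sequence has finite length, and $\operatorname{acc}\{x_k\}$ is a point. ∎

## Appendix B. Prescribing the accumulation set

We prove Theorem 5. After a translation and an increase of $\Lambda$, assume $0\in H$. Write $x=y+w\nu$ as in Section 3.

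### B.1 Definition of the function

**Lemma 9 (Curvature profile and target curve).** *There are real-analytic maps $\ell:(0,\infty)\to[1,\infty)$ and $c:(0,\infty)\to H$ such that:*

1. *$\ell$ is nonincreasing, $\ell(0+)=\infty$, $|t\ell'(t)|\le\frac1{10}$, $|t^2\ell''(t)|\le\frac1{10}$ and $t\ell(t)\le t+\omega(t)$;*
2. *$c$ is bounded, $c'$ and $c''$ are bounded on $[1,\infty)$, $sc'(s)\to0$ as $s\to\infty$, and the limit points of $c$ at infinity form the set $K$.*

*Proof.* Choose $t_j>0$ with $t_{j+1}\le t_j/2$ and $\omega(t_j)\ge2^jt_j$, and put
$$\ell(t)=1+\frac1{80}\sum_{j\ge1}\frac{t_j}{t+t_j}.$$
The series converges locally uniformly on $\operatorname{Re}t>0$, and $\ell(0+)=\infty$. Since $\omega$ is concave and nondecreasing, $\min\{t,t_j\}\le2^{-j}\omega(t)$, which bounds $t\ell(t)$. Both derivative bounds follow from
$$\sum_j\frac{tt_j}{(t+t_j)^2}\le\sum_j\min\{t/t_j,\ t_j/t\}\le4 .$$

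Since $K$ is connected, any two of its points are joined by a finite chain in $K$ with steps at most $1/m$. Concatenating such chains through finite $1/m$-nets, for $m=1,2,\dots$, gives a sequence $\xi_j\in K$ with $\xi_{j+1}-\xi_j\to0$ and all tails dense in $K$. Let $\xi:\mathbb R\to H$ be its piecewise affine interpolant, constant on the negative axis, and let $\bar\xi$ be its convolution with a standard Gaussian. Then $\bar\xi$ is analytic and bounded, with bounded derivatives. Both $\bar\xi'$ and $\bar\xi-\xi$ tend to $0$ at $+\infty$. Take $c(s)=\bar\xi(\ln s)$. ∎

We record two consequences:
$$\ell(Lt)\ge\ell(t)-\ln L\quad(L\ge1),\qquad (t\ell(t))'\ge\tfrac9{10}\ell(t). \tag{6}$$

Let $R\ge1+\sup\|c\|$ and $\varepsilon>0$ be parameters. Choose a smooth, compactly supported $q\ge0$ on $H$ with $q(y)=\|y\|^2/2$ for $\|y\|\le3R$. Let $V(y)=\chi(\|y\|)$, where $\chi$ is smooth, vanishes on $[0,R]$, and satisfies $0\le\chi''\le1$ with $\chi''=1$ on $[R+\frac12,\infty)$. Then $0\preceq\nabla^2V\preceq I$ everywhere, and $\nabla^2V\succeq I/4$ for $\|y\|\ge2R$. With $\phi,\psi$ as in (2), define
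$$f(y+w\nu)=V(y)+\phi(w)+\varepsilon\,\psi(w)\,q\big(y-c(\ell(|w|))\big)\quad(w\ne0),\qquad f(y)=V(y).$$

**Lemma 10 (Properties of $f$).** *If $\varepsilon$ is small enough in terms of $R$, then $f$ is convex, coercive, $\omega$-smooth and $C^\infty$ outside $H$. It is minimal on the disc $\{w=0,\ \|y\|\le R\}$. On $\{\|y\|<R,\ w\ne0\}$ it is analytic, and $\nabla f=p+m\nu$ with*
$$p=\varepsilon\psi(w)\big(y-c(\ell(|w|))\big),\qquad\frac12\le\frac m{w\,\ell(|w|)}\le2,\qquad\|p\|\le2R\varepsilon|w||m| . \tag{7}$$

*Proof.* Write $\ell=\ell(|w|)$ and $P=\psi(w)\,q(y-c(\ell))$. Lemma 9 gives $|\phi'/w-\ell|\le\frac1{20}$ and $|\phi''-\ell|\le\frac14$. Hence $|\psi^{(j)}|\le C\psi|w|^{-j}$ for $j=1,2$. The $j$-th derivative of $w\mapsto c(\ell(|w|))$ is $O(|w|^{-j})$. Therefore
$$\|\partial_w^j\nabla_y^iP\|\le C_R\,\psi\,|w|^{-j}\quad(i+j\le2),\qquad\psi\le\min\{1,\ \ell w^2/2\}. \tag{8}$$
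This gives (7) for small $\varepsilon$. Also, $\psi/|w|$ is bounded and tends to $0$ with $w$, so $f$ is $C^1$ on $\mathbb R^n$.

For small $\varepsilon$ and $w\neq0$, we have $\nabla_y^2f\succeq\varepsilon\psi I$. This comes from $q$ when $\|y\|\le2R$, and from $V$ otherwise. By (8), the Hessian of $f$ in the direction $\dot y+\dot w\nu$ is at least
$$\tfrac12\ell\,\dot w^2-2C_R\varepsilon\sqrt{\psi\ell}\,\|\dot y\||\dot w|+\varepsilon\psi\|\dot y\|^2,$$
which is nonnegative if $2C_R^2\varepsilon\le1$. A $C^1$ function that is convex on both sides of a hyperplane is convex.

Again by (8), $\|\nabla_y\nabla f\|\le C$ and $\|\partial_w\nabla f\|\le C\ell$. By (6), the integral of $\ell(|\cdot|)$ over any interval of length $t$ is at most $3t\ell(t)$. So the gradients at two points at distance $t\le1$ differ by at most $Ct\ell(t)\le C\omega(t)$. The other claims are immediate from the definition. ∎

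### B.2 The iterates are trapped

Let $\eta,\delta\in[1/\Lambda,\Lambda]$ and $\|x_0\|<\Lambda$. In this subsection, constants depend only on $n,\nu,\ell,c,\Lambda$, and **not on $R$ or $\varepsilon$**. We always assume $\varepsilon$ small enough in terms of $R$ and these data.

Write $x_k=y_k+w_k\nu$, $g_k=p_k+m_k\nu$, $\ell_k=\ell(|w_k|)$ and $\bar w=\Lambda\sqrt n$. In the decomposition $H\oplus\mathbb R\nu$, let
$$W_k=\begin{pmatrix}A_k&b_k\\ b_k^\top&d_k\end{pmatrix},\qquad v_k=A_k^{-1}b_k,\qquad\sigma_k=d_k-\langle b_k,v_k\rangle,\qquad\tilde y_k=y_k+w_kv_{k-1}.$$
Then $v_{-1}=0$ and $W_k^{-1}\nu=(\nu-v_k)/\sigma_k$. The corrected variable $\tilde y_k$ removes the oscillation that the preconditioner transfers from $w_k$ to $y_k$. The update $W_k(x_{k+1}-x_k)=-\eta g_k$ becomes
$$w_{k+1}=w_k-\frac\eta{\sigma_k}\big(m_k-\langle v_k,p_k\rangle\big),\qquad\tilde y_{k+1}=\tilde y_k-\eta A_k^{-1}p_k+w_k(v_k-v_{k-1}). \tag{9}$$
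We argue by induction on the hypothesis
$$\|y_k\|<R\ \text{ and }\ 0<|w_k|\le\bar w\ \text{ for all }k\le T,\qquad\sum_{k\le T}\|p_k\|^2\le\delta^2/4. \tag{$\mathrm H_T$}$$

**Lemma 11 (Shape of the preconditioner).** *For each variant there is a fixed orthogonal decomposition $H=H_0\oplus H_1$ such that, under $(\mathrm H_T)$ and for $k\le T$:*

1. *$\|v_k\|\le C$ and $\sigma_k\asymp\beta_k$;*
2. *for $a\in\{0,1\}$, $A_k$ preserves $H_a$, and its eigenvalues there are $\asymp\beta_k^a$.*

*Proof.* For AdaNorm, $W_k=\beta_kI$, and we take $H_1=H$.

For AdaDiag, let $H_0$ be spanned by the coordinate vectors with $\nu_i=0$. For these indices, $\delta^2\le(G_k)_{ii}\le\frac54\delta^2$. For the others,
$$\beta_k^2\ge(G_k)_{ii}\ge\tfrac34\delta^2+\tfrac12\nu_i^2\sum_{s\le k}m_s^2\ge\tfrac12\nu_i^2\beta_k^2 .$$
So $W_k$ preserves $H_0$ and $H_0^\perp$, and its eigenvalues on $H_0^\perp$ are $\asymp\beta_k$. Since $\nu\in H_0^\perp$, the claims follow from $\sigma_k^{-1}=\nu^\top W_k^{-1}\nu$ and $\nu-v_k=\sigma_kW_k^{-1}\nu$.

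For AdaFull, take $H_0=H$. The diagonal blocks of $W_k^2=G_k$ give
$$A_k^2+b_kb_k^\top=\delta^2I+\sum_{s\le k}p_sp_s^\top,\qquad d_k^2+\|b_k\|^2\ge\beta_k^2-\delta^2/4 .$$
Since $A_k\succeq\delta I$, we get $A_k\preceq2\delta I$, $\|b_k\|\le\delta/2$ and $\|v_k\|\le\frac12$. Then $\beta_k\ge\sigma_k\ge\beta_k/\sqrt2-\delta/4\ge\beta_k/3$. ∎

For small $\varepsilon$, (7), (9) and Lemma 11 give, under $(\mathrm H_T)$ and for $k\le T$,
$$w_{k+1}=(1-\lambda_k)w_k\ \text{ with }\ \lambda_k\asymp\frac{\ell_k}{\beta_k},\qquad\|g_k\|\asymp\ell_k|w_k|\asymp\beta_k|w_{k+1}-w_k| . \tag{10}$$
In particular, $\|g_k\|\le C$ and $\beta_k\le C\beta_{k-1}$.

**Lemma 12 (The curvature keeps up with the preconditioner).** *Under $(\mathrm H_T)$, we have $\beta_k\le C\ell_k$ for $k\le T$, $\sum_{k\le T}|w_k|\|g_k\|^2\le C$, and $|w_{T+1}|\le\bar w$.*

*Proof.* Let $j\le k$ be the last index with $\lambda_j\ge1$, or $j=-1$ if there is none. If $j=k$, the first claim follows from (10). Otherwise, $w_{j+1},\dots,w_{k+1}$ have the same sign and decreasing moduli. So $\ell_k\ge\ell_{j+1}$, and
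$$\beta_k-\beta_j\le\sum_{i=j+1}^k\frac{\|g_i\|^2}{\beta_i}\le C\sum_{i=j+1}^k|w_{i+1}-w_i|\le C .$$
If $j=-1$, this suffices because $\ell_k\ge1$. If $j\ge0$, then $|w_{j+1}|\le\lambda_j|w_j|$ with $1\le\lambda_j\le C\ell_j$. By (6), $\ell_{j+1}\ge\ell_j-\ln(C\ell_j)\ge\ell_j/2-C$. Hence
$$\beta_k\le\beta_j+C\le C\ell_j\le C\ell_{j+1}\le C\ell_k .$$

By (6) again, $|w_k|\le Ce^{-\ell_k}\le C\beta_k^{-3}$. The second claim follows, since $\sum_k\|g_k\|^2\beta_k^{-3}\le\int_{\delta^2}^\infty s^{-3/2}\,ds$.

Finally, $|w_{T+1}|\le|w_T|$ if $\lambda_T\le1$, and $|w_{T+1}|\le|w_{T+1}-w_T|\le\eta\sqrt n$ otherwise. ∎

We turn to the motion along $H$. Fix $a\in\{0,1\}$ and let $\Pi$ be the orthogonal projection onto $H_a$. By Lemma 11, the eigenvalues of $\eta\varepsilon\psi(w_k)A_k^{-1}$ on $H_a$ lie in an interval $[\mu_k,C\mu_k]\subset(0,1]$, where
$$\mu_k\asymp\varepsilon\,\ell_kw_k^2\,\beta_k^{-a}. \tag{11}$$
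The identity $A_k(v_k-v_{k-1})=(b_k-b_{k-1})-(A_k-A_{k-1})v_{k-1}$ and (1) give $\|v_k-v_{k-1}\|\le C\|g_k\|^2$. For any $z\in H$,
$$y_k-c(\ell_k)=(\tilde y_k-z)+(z-c(\ell_k))-w_kv_{k-1}.$$
Inserting this into (7) and (9), we obtain for $k\le T$
$$\|\Pi(\tilde y_{k+1}-z)\|\le(1-\mu_k)\|\Pi(\tilde y_k-z)\|+C\mu_k\big(\|c(\ell_k)-z\|+|w_k|\big)+C|w_k|\|g_k\|^2 . \tag{12}$$

**Closing the induction.** With $z=0$, (12) implies
$$\|\Pi\tilde y_{k+1}\|\le\max\{\|\Pi\tilde y_k\|,\,C\}+C|w_k|\|g_k\|^2 .$$
Using Lemma 12 and both values of $a$, we get $\|y_{T+1}\|\le C_*$, with $C_*$ independent of $R,\varepsilon,T$. Fix $R=1+\max\{C_*,\Lambda,\sup\|c\|\}$. By (7) and Lemma 12, $\sum_{k\le T+1}\|p_k\|^2\le C(R\varepsilon)^2$. Now fix $\varepsilon$ small enough for all previous requirements and for $C(R\varepsilon)^2\le1/(4\Lambda^2)$.

Then $(\mathrm H_0)$ holds if $w_0\ne0$, and $(\mathrm H_T)$ implies $(\mathrm H_{T+1})$ if $w_{T+1}\ne0$. So either $(\mathrm H_T)$ holds for all $T$, or some iterate lies in the disc of minimizers and the sequence is constant from then on.

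### B.3 The iterates follow the curve

**Lemma 13 (Finite termination is exceptional).** *For almost every $x_0$ in the ball $B=\{\|x\|<\Lambda\}$, we have $w_k\ne0$ for all $k$.*

*Proof.* The sets $U_k=\{x_0\in B:w_k\ne0\}$ are open and decreasing, and $U_0$ has full measure. By Lemma 10 and the analyticity of $G\mapsto G^{-1/2}$ on positive definite matrices, $w_{k+1}$ is an analytic function of $x_0\in U_k$.

Let $U$ be a connected component of $U_k$. Since $B$ is connected and $U\ne B$, the set $U$ has a boundary point $\bar x\in B\setminus U_k$. As $x_0\to\bar x$ within $U$, we have $w_k\to0$ while $\beta_k$ stays bounded. By (10), $\lambda_k\to\infty$, so $w_{k+1}$ does not vanish identically on $U$. Its zero set in $U$ is therefore null. There are countably many components, so $U_k\setminus U_{k+1}$ is null. ∎

**Lemma 14 (Tracking).** *If $w_k\ne0$ for all $k$, then $\beta_k\to\infty$ and $x_k-c(\beta_{k-1})\to0$.*

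*Proof.* Constants may now depend on $\varepsilon$. Suppose that $\beta_k$ is bounded. Then $g_k\to0$, so $w_k\to0$ and $\lambda_k\to\infty$ by (10). But then $|w_{k+1}|\ge2|w_k|>0$ for all large $k$, a contradiction.

Thus $\beta_k\to\infty$. By Lemma 12, $\ell_k\to\infty$, so $w_k\to0$ and $\mu_k\to0$. Lemma 12 and (11) also give $w_k^2\le C\mu_k$. With (10),
$$\ln\frac{\beta_k}{\beta_{k-1}}\le\frac{\|g_k\|^2}{2\beta_{k-1}^2}\le C|w_{k+1}-w_k|^2\le C(\mu_k+\mu_{k+1}).$$
Hence $\sum_k\mu_k=\infty$. Since $sc'(s)\to0$, we also get
$$\|c(\beta_k)-c(\beta_{k-1})\|=o(\mu_k+\mu_{k+1}). \tag{13}$$

Next, fix $L\ge1$. Along the indices with $\lambda_k\le L+1$, the ratio $\ell_k/\beta_{k-1}$ lies in $[1/C,CL]$, so $c(\ell_k)-c(\beta_{k-1})\to0$. At the other indices, $|w_{k+1}|\ge L|w_k|$. As $t\ell(t)$ is increasing, (11) then gives $\mu_k\le C\mu_{k+1}/L$. Since $c$ is bounded and $L$ is arbitrary,
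$$\mu_k\|c(\ell_k)-c(\beta_{k-1})\|=o(\mu_k+\mu_{k+1}). \tag{14}$$

Let $E_k=\|\Pi(\tilde y_k-c(\beta_{k-1}))\|$ and $\theta>0$. By (12)–(14), for large $k$,
$$E_{k+1}\le(1-\mu_k)E_k+\theta(\mu_k+\mu_{k+1})+e_k,$$
where $e_k=C|w_k|\|g_k\|^2$ is summable. So $F_k=E_k-\theta\mu_k-2\theta$ satisfies $F_{k+1}\le(1-\mu_k)F_k+e_k$. As $\sum\mu_k=\infty$, we get $\limsup F_k\le0$. Since $\theta$ is arbitrary, $E_k\to0$. This holds for $a=0$ and $a=1$, and $x_k-\tilde y_k\to0$. ∎

Finally, $\beta_k\to\infty$ and $\beta_k/\beta_{k-1}\to1$, so the sequence $c(\beta_k)$ has the same limit points as the curve $c$, namely $K$. Theorem 5 follows from Lemmas 10, 13 and 14. ∎

## Appendix C. Spirals on a convex semi-algebraic function

We prove Theorem 8.

### C.1 A cycle of period three and its drift

Let $a_+=1$, and define $T(u)=u-\sigma a_\sigma|u|^\alpha$ with $\sigma=\operatorname{sign}u$. Put $u_2=\alpha^{1/(1-\alpha)}\in(0,1)$. Then $T'(u_2)=0$ and $u_3:=T(u_2)<0$. Choose $u_1>1$ with $T(u_1)=u_2$, and set $a_-=(u_1-u_3)/|u_3|^\alpha$. Then
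$$T(u_3)=u_1,\qquad(T\circ T\circ T)'(u_1)=0 . \tag{15}$$
Let $\sigma_j=\operatorname{sign}u_j$ and $h_j=\alpha a_{\sigma_j}\lambda_{\sigma_j}^2|u_j|^{\alpha-1}$. Choose $\lambda_+,\lambda_-,\kappa>0$ so that
$$h_1h_2=16,\qquad h_3=1,\qquad\frac{4\alpha\kappa}{1+\alpha}\sum_{j=1}^3a_{\sigma_j}|u_j|^{1+\alpha}=1 .$$
Given $b_\pm\in\mathbb R^2$, put $c_j=|u_j|b_{\sigma_j}$ and define linear forms of $Y\in\mathbb R^2$ by
$$\zeta_1=\langle c_3,Y\rangle,\qquad s_j=h_j\big(\zeta_j-\langle c_j,Y\rangle\big),\qquad\zeta_{j+1}=\zeta_j-s_j\quad(j=1,2,3).$$
Since $h_3=1$, we have $\zeta_4=\zeta_1$ and $s_1+s_2+s_3=0$.

**Lemma 15 (A rotating drift).** *One can choose $b_\pm$ so that*
$$\sum_{j=1}^3s_j(Y)\,c_j=MY,\qquad M=\begin{pmatrix}8&-8\\8&-6\end{pmatrix}.$$

*Proof.* The pair $(s_1,s_2)$ is a fixed linear function of $e_\pm=\langle b_\pm,Y\rangle$. This function is invertible: $s_1=s_2=0$ forces $|u_3|e_-=u_1e_+=u_2e_+$, hence $e_\pm=0$. So we can choose $b_\pm$ with
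$$s_1=\sqrt{h_1}\,(2Y_1+Y_2),\qquad s_2=\sqrt{h_2}\,(-2Y_1+Y_2).$$
Let primes denote evaluation at $Y'$. Using $\zeta_3'-s_3'=\zeta_1'$ and $s_1+s_3=-s_2$,
$$\sum_js_j\langle c_j,Y'\rangle=\sum_js_j\Big(\zeta_j'-\frac{s_j'}{h_j}\Big)=-s_2s_1'-\frac{s_1s_1'}{h_1}-\frac{s_2s_2'}{h_2}.$$
As $\sqrt{h_1h_2}=4$, this equals $Y_1'(8Y_1-8Y_2)+Y_2'(8Y_1-6Y_2)$. ∎

Set $Q(Y)=8Y_1^2-14Y_1Y_2+8Y_2^2$. Direct computation gives
$$\|Y\|^2\le Q(Y)\le15\|Y\|^2,\qquad\det(Y,MY)=Q(Y),\qquad\langle\nabla Q(Y),MY\rangle=2Q(Y). \tag{16}$$

### C.2 Definition of the function

For small $r>0$ and signs $\sigma,\varsigma$, consider the concave polynomials
$$N_{\sigma\varsigma}(y)=1+\varsigma\lambda_\sigma\langle b_\sigma,y\rangle-\kappa r^{-2}\|y\|^4 .$$
They exceed $3/4$ on $\{\|y\|\le10r\}$. Let $\varphi:\mathbb R\to(0,\infty)$ be a $C^2$ semi-algebraic function, equal to $t^{-\alpha}$ for $t\ge\frac12$ and constant for $t\le\frac14$. For $x=(y,w,z)$, define
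$$F(x)=\sum_{\sigma,\varsigma=\pm1}\frac{a_\sigma}{2(1+\alpha)}\,(\sigma w+\varsigma\lambda_\sigma z)_+^{1+\alpha}\,\varphi\big(N_{\sigma\varsigma}(y)\big),\qquad f(x)=F(x)+L\big(\|x\|^2-81r^2\big)_+^2 .$$
The function $f$ is semi-algebraic and coercive, its gradient is locally $\alpha$-Hölder, and $f=F$ on $\{\|x\|\le9r\}$.

**Lemma 16 (Convexity).** *If $L$ is large enough in terms of $r$, then $f$ is convex.*

*Proof.* Each term of $F$ is a positive multiple of $t_+^{1+\alpha}B(y)$, with $t$ linear in $(w,z)$ and $B=\varphi\circ N$. For $t>0$, minimizing its Hessian form in the direction $(\dot t,\dot y)$ over $\dot t$ gives the lower bound
$$t^{1+\alpha}\Big(\dot y^\top\nabla^2B\,\dot y-\frac{1+\alpha}\alpha\,\frac{\langle\nabla B,\dot y\rangle^2}B\Big).$$
If $\|y\|\le10r$, then $B=N^{-\alpha}$, and the bracket equals $-\alpha N^{-1-\alpha}\,\dot y^\top\nabla^2N\,\dot y\ge0$.

In general, $B$ is positive and constant outside a compact set, so $\nabla^2F\succeq-C_r\|x\|^{1+\alpha}I$. If $\|y\|>10r$, the added term has Hessian at least $4L(\|x\|^2-81r^2)I$, which compensates for large $L$.

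So $f$ is $C^1$, with a positive semidefinite Hessian outside finitely many hyperplanes and a sphere. It is convex on each line that meets this exceptional set finitely often. By continuity, it is convex on all lines. ∎

### C.3 Dynamics of AdaNorm

Take $\varepsilon_0=r^2$ and rescale the iterates:
$$\rho_k=(\eta/\beta_{k-1})^{1/(1-\alpha)},\qquad y_k=rY_k,\qquad w_k=\rho_kU_k,\qquad z_k=r\rho_kZ_k .$$
From now on, subscripts of $Y$ are iteration indices. By (3), $\rho_k\le r^2\min\{1,\eta\}$. The estimates below hold for small $r$, uniformly for $(Y,U,Z)$ in any fixed compact subset of $\{\|Y\|\le8,\ U\ne0\}$. Their constants do not depend on $r,\eta,\delta,k$. The corresponding points satisfy $\|x\|<9r$, where $f=F$.

With $\sigma=\operatorname{sign}U$, only the two terms with this $\sigma$ contribute to $F(rY,U,rZ)$. Their sum is analytic in $(r,Y,U,Z)$ near $r=0$ and even in $r$. Taylor expansion gives, together with first derivatives in $(Y,U,Z)$,
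$$F(rY,U,rZ)=\frac{a_\sigma|U|^{1+\alpha}}{1+\alpha}+r^2P(Y,U,Z)+O(r^4),$$
where
$$P=\frac\alpha2a_\sigma\lambda_\sigma^2|U|^{\alpha-1}\big(Z-|U|\langle b_\sigma,Y\rangle\big)^2+\frac{\alpha\kappa}{1+\alpha}a_\sigma|U|^{1+\alpha}\|Y\|^4 .$$
The function $F$ is positively homogeneous of degree $1+\alpha$ in $(w,z)$. Hence $\|g_k\|\asymp\rho_k^\alpha$, and
$$\Big(\frac{\rho_k}{\rho_{k+1}}\Big)^{2(1-\alpha)}-1=\frac{\|g_k\|^2}{\beta_{k-1}^2}\asymp\frac{\rho_k^2}{\eta^2}\le r^4 . \tag{17}$$
The step size is therefore $\eta/\beta_k=\rho_k^{1-\alpha}(1+O(r^4))$. With $P$ evaluated at $(Y_k,U_k,Z_k)$, the iteration reads
$$\begin{aligned}U_{k+1}&=T(U_k)+O(r^2),\\ Z_{k+1}&=Z_k-\partial_ZP+O(r^2),\\ Y_{k+1}&=Y_k-\rho_k^2\big(\nabla_YP+O(r^2)\big).\end{aligned} \tag{18}$$

**Lemma 17 (Trapping annulus).** *Let*
$$\mathcal T=\big\{(Y,U,Z):\ \tfrac14\le Q(Y)\le60,\ \ |U-u_1|\le r,\ \ |Z-\zeta_1(Y)|\le\sqrt r\big\}.$$
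*For small $r$, if $(Y_k,U_k,Z_k)\in\mathcal T$, then $(Y_{k+3},U_{k+3},Z_{k+3})\in\mathcal T$ and*
$$Y_{k+3}=Y_k+\rho_k^2\big(MY_k-\|Y_k\|^2Y_k+O(\sqrt r)\big). \tag{19}$$

*Proof.* We have $\|Y_k\|\le\sqrt{60}<8$. Applying (18) successively for $j=1,2,3$ gives
$$U_{k+j-1}=u_j+O(r),\qquad Z_{k+j-1}=\zeta_j(Y_k)+O(\sqrt r),\qquad Y_{k+j}=Y_k+O(r^4),$$
$$Z_{k+j}=Z_{k+j-1}-h_j\big(Z_{k+j-1}-\langle c_j,Y_k\rangle\big)+O(r).$$
In particular, the intermediate points stay in a fixed compact set where (18) applies.

By (15), $U_{k+3}=u_1+O(r^2)$. Since $h_3=1$, we have $Z_{k+3}=\zeta_1(Y_k)+O(r)$. So the conditions on $U$ and $Z$ are preserved for small $r$.

By Lemma 15 and the choice of $\kappa$,
$$-\sum_{j=1}^3(\nabla_YP)\big(Y,u_j,\zeta_j(Y)\big)=MY-\|Y\|^2Y,$$
which proves (19). With (16), it follows that
$$Q(Y_{k+3})-Q(Y_k)=\rho_k^2\Big(2Q(Y_k)\big(1-\|Y_k\|^2\big)+O(\sqrt r)\Big).$$
This increment is positive if $\frac14\le Q(Y_k)\le\frac12$, negative if $30\le Q(Y_k)\le60$, and $O(r^4)$ in every case. So $Q(Y_{k+3})\in[\frac14,60]$. ∎

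Fix such an $r$, and then fix $L$ as in Lemma 16. The initial points with $(Y_0,U_0,Z_0)$ in the interior of $\mathcal T$ form a nonempty open set. For these points, Lemma 17 applies at every multiple of $3$. So $\|y_k\|$ stays between two positive constants, and (17) holds for all $k$.

By (17), the decreasing sequence $\rho_k$ cannot have a positive limit. Thus $\rho_k\to0$, which gives $(w_k,z_k)\to0$ and $y_{k+1}-y_k\to0$. The product $\prod_k\rho_k/\rho_{k+1}$ diverges, so (17) also gives $\sum_k\rho_k^2=\infty$. By monotonicity, the same holds along multiples of $3$.

Finally, (16) and (19) give, for $k$ divisible by $3$,
$$\det(Y_k,Y_{k+3})=\rho_k^2\big(Q(Y_k)+O(\sqrt r)\big)\asymp\rho_k^2 .$$
Choose the polar angles with increments in $(-\pi,\pi]$. Then $\theta_{k+3}-\theta_k\asymp\rho_k^2$ for these $k$, so $\theta_k\to\infty$, while $\theta_{k+1}-\theta_k\to0$. This proves Theorem 8. ∎
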